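\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\trel}{\tau_{\mathrm{rel}}}

\begin{document}

\title{Minimax redundancy for reversible Markov chains on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reversible Markov chain is a random walk on a weighted graph. This paper determines the cost of compressing such a walk when the graph is known and the weights are not. For every graph and every length $n$, the minimax redundancy equals, up to universal constants, that of a memoryless source with $D_n$ parameters. Here $D_n$ is half the largest expected volume that a stationary reversible walk can explore in about $n$ steps. When $1\ll D_n\ll n$ and the message length is geometric, the formula $\frac{D_n}{2n}\log\frac{n}{D_n}$ holds with its exact constant. The number $D_n$ is the value of a convex program, and it has a phase transition at dimension two. If balls grow at most quadratically, the number of samples needed for small redundancy depends on neither the number of states nor the mixing time. If they grow with a larger exponent, it is proportional to the number of parameters. On the infinite square lattice the minimax redundancy is $(\pi+o(1))\log\log n/\log n$.
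\end{abstract}

\section{Introduction}

A universal code has to learn a source while compressing it. The price of this learning is the redundancy, the excess of the expected codelength per symbol over the entropy. For a smooth model with $d$ parameters, Rissanen~\cite{rissanen} showed that the best achievable redundancy is
\begin{equation}\label{eq.rissanen}
(1+o(1))\frac{d\log n}{2n}
\end{equation}
when the length $n$ grows and the model is fixed. For Markov sources this was made more precise in~\cite{davisson,atteson,jacquet}.

Formula~\eqref{eq.rissanen} does not say how large $n$ must be before a large model can be compressed. For memoryless sources on $k$ symbols the threshold is $n\asymp k$~\cite{orlitsky,jiao}. Tatwawadi, Jiao and Weissman~\cite{tjw} asked how the threshold for Markov chains depends on the number $k$ of states and on the mixing time. They proved that it is $n\asymp k^2$, even for reversible chains that mix almost instantly. Han, Jana and Wu~\cite{hjw} used such bounds to find the optimal prediction risk for $3\le k\lesssim\sqrt n$. In all these results the threshold is the number of parameters. With infinitely many parameters, universal coding already fails for memoryless sources~\cite{kieffer}, and the usual remedy is a tail condition~\cite{boucheron}.

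These Markov results allow every transition. Large chains, however, often come with a known graph of possible moves. Birth--death chains, Metropolis samplers and walks in disordered media are examples. Diaconis and Rolles~\cite{diaconis} developed Bayesian inference for this model, reversible chains on a known graph. On a graph with $|E|$ edges, counting parameters shows that $n\gg|E|$ samples suffice for compression. It does not tell us whether they are needed, and it says nothing about infinite graphs. We therefore take up the question of~\cite{tjw} on an arbitrary graph.

\begin{question}
Which property of a graph determines the minimax redundancy of the reversible chains on it? When is the threshold the number of parameters, and when does the mixing time matter?
\end{question}

\section{Preliminaries}

Let $G=(V,E)$ be a connected undirected graph with at least two edges. Loops are allowed and multiple edges are not. The graph may be infinite. In that case we assume bounded degrees so that all quantities are finite; no constant in our theorems depends on the bound. Let $d_x$ be the number of neighbors of $x$, including $x$ itself if it has a loop. Let $\deg(x)$ be the degree, in which a loop counts twice, and put $\vol(A)=\sum_{x\in A}\deg(x)$. Thus $\vol(V)=2|E|$.

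A \emph{weight} is a symmetric array $w_{xy}\ge0$, vanishing off the edges, whose mass $|w|=\sum_{x,y}w_{xy}$ is positive and finite. With $w_x=\sum_yw_{xy}$, it defines a stationary chain $X_0,X_1,\dots$ by
\[
\pi_x=\frac{w_x}{|w|},\qquad K_{xy}=\frac{w_{xy}}{w_x}.
\]
Every stationary reversible chain on $G$ arises in this way. We write $\PP_w$ for its law and $\PP_x$ for the law of the chain started at $x$. The relaxation time is $\trel(w)=1/(1-\|K\|_0)$, where $\|K\|_0$ is the norm of $K$ on the mean-zero functions in $\ell^2(\pi)$.

A \emph{code} is a conditional distribution $Q(x_1^n|x_0)$. By Kraft's inequality and Shannon coding, this is equivalent to a uniquely decodable code up to one bit in total. The initial state is given to the decoder. On $k$ states, sending it would add at most $\frac{\log k}{n}$ to the redundancy. Define
\[
r_n(Q,w)=\frac1n\,\E_w\log\frac{\PP_w(X_1^n|X_0)}{Q(X_1^n|X_0)},\qquad
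R_n(G)=\inf_Q\sup_w r_n(Q,w).
\]
Let $R_n(G,\tau)$ be the same quantity with the supremum restricted to $\trel(w)\le\tau$. Apart from the initial state, the setting of~\cite{tjw} is the complete graph with loops.

Put $\beta=1-1/n$, and let $\zeta=\zeta_n$ be independent of the chain with $\PP(\zeta=t)=\beta^t/n$ for $t\ge0$. Equivalently, the walk is killed with probability $1/n$ before each step, and $\E\zeta=n-1$. We write $R_n^\circ(G)$ for the minimax redundancy, still normalized by $n$, when the message is $X_1^\zeta$ and the code knows $\zeta$.

Let $\cR_t=\{X_0,\dots,X_t\}$ be the range of the walk. The \emph{effective dimension} of $G$ and its fixed-length version are
\[
D_n=\frac12\sup_w\E_w\vol(\cR_\zeta),\qquad
\bar D_n=\frac12\sup_w\E_w\vol(\cR_n).
\]
Both are at most $|E|$, and Lemma~\ref{lem.cap} gives $D_n\le\bar D_n\le2D_n$. The Green function $g_w(x)=\sum_{t\ge0}\beta^tK^t(x,x)$ is the expected number of visits to $x$ up to time $\zeta$, starting from $x$.

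\subsection*{Notation}
Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless stated otherwise, and an empty supremum is $0$. Balls are open: $B(x,r)=\{y:\dist(x,y)<r\}$. For $a,b,s\ge0$ let
\[
\Phi(a,b)=a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big),\qquad \phi(s)=\Phi(1,s),
\]
with $\Phi=0$ if $ab=0$. The function $\Phi$ is increasing, concave and homogeneous of degree one, hence superadditive, and $\log\binom{a+b}{a}\le\Phi(a,b)$ for integers. We also use $\ell(p,z)=p\log(p/z)-p+z$, which satisfies
\begin{equation}\label{eq.ell}
(\sqrt p-\sqrt z)^2\le\ell(p,z)\le(p-z)^2/z .
\end{equation}
For a path, $N_{xy}$ counts the steps from $x$ to $y$, $N_x=\sum_yN_{xy}$, and $N_e$ counts the crossings of the edge $e$ in either direction.

\section{Main Results}

The effective dimension determines the redundancy of every graph at every length.

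\begin{theorem}\label{thm.main}
For every graph $G$ and every $n\ge1$,
\[
R_n(G)\asymp\phi\Big(\frac{D_n}{n}\Big)=\frac{D_n}{n}\log\Big(1+\frac n{D_n}\Big)+\log\Big(1+\frac{D_n}{n}\Big).
\]
The sequential add-one code attains this order.
\end{theorem}

It also takes the place of $d$ in Rissanen's formula, with the exact constant.

\begin{theorem}\label{thm.sharp}
Let the graph depend on $n$ in any way such that $D_n\to\infty$ and $D_n/n\to0$. Then
\[
R_n^\circ(G)=(1+o(1))\frac{D_n}{2n}\log\frac n{D_n},
\]
and
\[
(1-o(1))\frac{D_n}{2n}\log\frac n{D_n}\le R_n(G)\le(1+o(1))\frac{\bar D_n}{2n}\log\frac n{D_n}.
\]
\end{theorem}

The next theorem computes $D_n$ without reference to Markov chains. Let
\[
q(a,b)=\frac\beta2(a-b)^2+\frac1{2n}(a^2+b^2),
\]
and let $\cN(A,r)$ be the least number of balls of radius $r$ that cover $A$.

\begin{theorem}\label{thm.geometry}
For every graph $G$ and every $n\ge2$, the following hold.
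\begin{enumerate}
\item[(a)] With the minimum taken over all families of functions $f_x:V\to[0,1]$ with $f_x(x)=1$,
\[
D_n=\frac n2\,\min_{(f_x)}\ \sup_{\{u,v\}\in E}\ \sum_x\deg(x)\,q\big(f_x(u),f_x(v)\big).
\]
\item[(b)] Let $\sigma_n=\sup_A\min_r\frac{\vol(A)}{r^2\cN(A,r)}$, where $A$ is finite and nonempty and $r\in\{1,2,4,\dots\}$ is at most $\sqrt n$. Then
\[
\frac{\sigma_n}{\log^2n}\lesssim\frac{D_n}n\lesssim\sigma_n\log n .
\]
\item[(c)] Let $v_-(r)=\inf_x\vol B(x,r)$ and $v_+(r)=\sup_x\vol B(x,r)$. Then
\[
\Big(\sum_{1\le r\le\sqrt n}\frac1{\sqrt{v_-(r)}}\Big)^{-2}\lesssim\frac{D_n}n\lesssim\Big(\sum_{1\le r\le\sqrt n}\frac r{v_+(r)}\Big)^{-1}.
\]
\end{enumerate}
\end{theorem}

To include a mixing constraint, we compare the number of choices at a typical state with the number of returns to it:
\[
\Psi_n(w)=\sum_{x:\,\pi_x>0}\pi_x\,\phi\Big(\frac{d_x-1}{g_w(x)}\Big),\qquad
\Psi_n(G,\tau)=\sup_{\trel(w)\le\tau}\Psi_n(w).
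\]

\begin{theorem}\label{thm.mixing}
For all $G$, $n\ge1$ and $\tau\ge1$,
\[
\Psi_n(G,\tau/83)\lesssim R_n(G,\tau)\le2\Psi_n(G,\tau).
\]
If $G$ is finite and has a loop at every vertex, then $R_n(G,\tau)\asymp R_n(G)$ for all $n$ and all $\tau\ge500\,\mathrm{diam}(G)^2$.
\end{theorem}

Theorems~\ref{thm.main}--\ref{thm.mixing} are proved in Sections~\ref{sec.main}--\ref{sec.mixing}. The following consequences are derived in Appendix~\ref{app.cor}.

\begin{corollary}[Phase transition at dimension two]\label{cor.phase}
Suppose that $\vol B(x,r)\asymp\min\{r^a,|E|\}$ for all $x$ and all $r\ge1$, where $|E|$ may be infinite. Then for $n\ge2$, with constants depending only on $a$ and on the constants in this hypothesis,
\[
D_n\asymp\min\{n^{a/2},|E|\}\ \ \text{if } a<2,\qquad
D_n\lesssim\frac n{\log n}\ \ \text{if } a=2,\qquad
D_n\asymp\min\{n,|E|\}\ \ \text{if } a>2.
\]
The upper bounds need only the upper bound on the volumes. On an infinite vertex-transitive graph, $R_n(G)\to0$ if and only if the simple random walk is recurrent.
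\end{corollary}

\begin{corollary}\label{cor.exact}
As $n\to\infty$, and with $\pi=3.14\ldots$,
\[
R_n(\Z)\asymp\frac{\log n}{\sqrt n},\qquad
R_n(\Z^2)=(\pi+o(1))\frac{\log\log n}{\log n},\qquad
R_n(\Z^3)\asymp1.
\]
On the complete graph with $k$ vertices and loops, $D_n\asymp k\min\{n,k\}$. If $k\to\infty$ and $n/k^2\to\infty$, then $R_n=(1+o(1))\frac{k^2}{4n}\log\frac n{k^2}$.
\end{corollary}

Table~\ref{tab} lists the resulting sample complexities. A walk on a three-dimensional torus requires as many samples as it has parameters. A walk on a two-dimensional torus can be compressed after a number of samples that does not depend on its size, with no assumption on tails, smoothness or mixing.

\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\hline
Graph on $k$ vertices & Order of $D_n$ & Samples needed\\
\hline
complete graph & $k\min\{n,k\}$ & $\Theta(k^2)$ \cite{tjw}\\
torus of fixed dimension $\ge3$ & $\min\{n,k\}$ & $\Theta(k)$\\
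two-dimensional torus & at most $n/\log n$ & $O(1)$\\
path or cycle & $\min\{\sqrt n,k\}$ & $O(1)$\\
\hline
\end{tabular}
\caption{The least $n$ with $R_n(G)\le\epsilon$, for a small fixed $\epsilon>0$.}
\label{tab}
\end{table}

On the complete graph, Corollary~\ref{cor.exact} shows that the leading constant $\frac14$ in the lower bound of~\cite{tjw} is exact for reversible chains; their upper bound has constant $2$. For $n\le k^2/2$, Theorem~\ref{thm.main} gives the order $\log(k^2/n)$ conjectured in~\cite{hjw}. Theorem~\ref{thm.mixing} extends the insensitivity to mixing found in~\cite{tjw} from diameter one to any diameter. It treats $\tau$ up to a constant factor, so it does not address the window $\tau\to1$ studied there.

Reversibility is essential. Stationary chains on $\Z^2$ that need not be reversible have minimax redundancy at least $\frac12\log2$ for every $n$ (Appendix~\ref{app.cor}). The supremum over weights in $D_n$ is essential too. There are recurrent graphs with growth exponent $a>2$~\cite{barlow}, and by Corollary~\ref{cor.phase} their redundancy does not vanish.

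The proofs use several known ideas. The bound for the add-one code is classical~\cite{dmpw,hjw}, as are Dirichlet's principle, Rayleigh monotonicity and radial test functions~\cite{lyons}. Convex duality over edge weights comes from the fastest mixing chain problem~\cite{boyd,roch}. The routing along geodesics in Section~\ref{sec.mixing} is due to Olesker-Taylor and Zanetti~\cite{olesker}.

\section{Theorem~\ref{thm.main} Proof Roadmap}\label{sec.main}

The probability of visiting a vertex is an electrical capacity, and capacities grow when weight is added. We can therefore put random weights on top of a chain that explores well, and the new chain still explores well. We will show that it keeps reaching edges whose weights the code cannot yet know.

Define the energy and the capacity by
\[
\cE_w(f)=\sum_{u,v}w_{uv}\,q(f(u),f(v)),\qquad
c_w(x)=\min\{\cE_w(f):f\in[0,1]^V,\ f(x)=1\}.
\]
Clearly $w'\ge w$ implies $c_{w'}\ge c_w$. The next lemma is proved in Appendix~\ref{app.cap}.

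\begin{lemma}\label{lem.cap}
For every weight $w$:
\begin{enumerate}
\item[(i)] $c_w(x)=\frac{|w|}n\PP_w(x\in\cR_\zeta)$. If $w_x>0$, this equals $w_x/g_w(x)$. In particular $c_w(x)\le w_x$.
\item[(ii)] $\PP_w(x\in\cR_{\zeta_n})\le\PP_w(x\in\cR_n)\le(1+\frac nm)\,\PP_w(x\in\cR_{\zeta_m})$ for every $m\ge1$.
\item[(iii)] $\sum_x\deg(x)c_w(x)\le7\sum_x(d_x-1)c_w(x)$.
\end{enumerate}
\end{lemma}

By part (i),
\begin{equation}\label{eq.capform}
\frac{2D_n}n=\sup_{|w|=1}\sum_x\deg(x)c_w(x),\qquad
\Psi_n(w)=\frac1{|w|}\sum_x\Phi\big(w_x,(d_x-1)c_w(x)\big).
\end{equation}
The add-one code predicts the step from $x$ to a neighbor $y$ with probability $(N_{xy}+1)/(N_x+d_x)$, using the counts so far.

\begin{lemma}\label{lem.addone}
The add-one code satisfies $r_n(Q,w)\le2\Psi_n(w)\le4\phi(D_n/n)$ for every $w$.
\end{lemma}

\begin{proof}
Normalize $|w|=1$. The code gives the sequence of departures from $x$ the probability $(d_x-1)!\prod_yN_{xy}!/(N_x+d_x-1)!$, whereas $\prod_yK_{xy}^{N_{xy}}\le\prod_yN_{xy}!/N_x!$. Hence
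\[
n\,r_n(Q,w)\le\sum_x\E\,\Phi\big(N_x,(d_x-1)\mathbf 1\{N_x>0\}\big)
\le\sum_x\Phi\big(n\pi_x,\,2n(d_x-1)c_w(x)\big),
\]
by Jensen's inequality and Lemma~\ref{lem.cap}(i),(ii). The right side is at most $2n\Psi_n(w)$. Superadditivity and~\eqref{eq.capform} give $\Psi_n(w)\le\phi(2D_n/n)\le2\phi(D_n/n)$.
\end{proof}

The lower bound needs an estimate showing that an edge has a fair chance of having been crossed only a few times. It is proved in Appendix~\ref{app.cross}.

\begin{lemma}\label{lem.cross}
Let $W$ be a weight, let $e=\{x,y\}$ have $W_{xy}>0$, and let $0<c\le c_W(x)$. Let $N_e(t)$ count the crossings of $e$ in the first $t$ steps. Then
\[
\frac1n\sum_{t=0}^{n-1}\E_x\frac1{1+N_e(t)}\ge\frac c{4W_{xy}}\log\Big(1+\frac{2W_{xy}}c\Big).
\]
If $W_{xy}\le c/2$, then also $\frac1n\sum_{t=0}^{n-1}\PP_x(N_e(t)=0)\ge\frac13$.
\end{lemma}

\subsection{Prior Construction}\label{sec.prior}

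Fix a weight $w$ with $|w|=1$ and write $c_x=c_w(x)$. Fix also a measure $\nu\ge\pi$ on $V$ of total mass at most $2$. We will spread random weight of order at least $\nu_x$ over the edges at $x$.

This weight must not be drowned by the weight that $x$ receives from its neighbors. We arrange this with the iteration of Rubio de Francia~\cite{rubio}. Let $S_{xy}=1/d_x$ for $y\sim x$, and put $\mu=\sum_{j\ge0}8^{-j}\nu S^j$. Then $\mu$ is everywhere positive, and
\begin{equation}\label{eq.mu}
\mu=\nu+\tfrac18\mu S,\qquad \mu S\le8\mu,\qquad \mu_x\ge\nu_x\ge\pi_x\ge c_x,\qquad \sum_x\mu_x\le\tfrac{16}7 .
\end{equation}
Set
\[
\eta_x=\max\Big\{c_x,\frac{\mu_x}{d_x}\Big\}\le\mu_x,\qquad
\alpha_x=\frac{\mu_x}{d_x\eta_x}\in\Big[\frac1{d_x},1\Big].
\]
Let $\varrho_x$ be the law of a variable that is $0$ with probability $1-\alpha_x$ and is otherwise uniform on $(0,3\eta_x)$. Independently for each $x$, draw a row $(U_{xy})_{y\sim x}$ of i.i.d.\ variables with law $\varrho_x$, conditioned to have at most $4\alpha_xd_x$ nonzero entries. On the edges of $G$ define
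\[
Z_{xy}=\frac{\mu_x}{d_x}+U_{xy},\qquad
W_{xy}=w_{xy}+Z_{xy}+Z_{yx}\ \ (x\ne y),\qquad
W_{xx}=w_{xx}+Z_{xx}.
\]
Our prior is the law of $W$. The conditioning is symmetric in $y$ and can only lower the expected number of nonzero entries. Therefore
\begin{equation}\label{eq.Z}
\E Z_{xy}\le\tfrac52\mu_xS_{xy},\qquad \sum_yZ_{xy}\le13\mu_x,\qquad |W|\le61,\qquad c_W(x)\ge c_x,
\end{equation}
where the last three bounds hold for every realization.

Fix a code $Q$, and let $K$ now denote the kernel of $W$. Since $W$ is positive on all edges, we may assume that $Q$ is positive on all paths. For a path $\omega$ starting at $x$, let $Q_\omega$ be the prediction of the code after it has seen the reversal of $\omega$. By reversibility, this reversed path has stationary probability $W_x\PP_x(\omega)/|W|$. The chain rule gives
\begin{equation}\label{eq.decomp}
61\,r_n(Q,W)\ge\sum_x\sum_{y\sim x}L_{xy},\qquad
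L_{xy}=\frac1n\sum_\omega\PP_x(\omega)\,W_x\,\ell\big(K_{xy},Q_\omega(y)\big),
\end{equation}
where $\omega$ runs over the paths from $x$ with $0,1,\dots,n-1$ steps. All terms are nonnegative, so we may treat each pair $(x,y)$ separately.

Write $u=U_{xy}$ and $W_{xy}=b_{xy}+u$. Call the remaining entries of $U$ \emph{favorable} for $(x,y)$ if $b_{xy}\le44\mu_x/d_x$ and at most $3\alpha_xd_x$ of the other entries in row $x$ are nonzero.

\begin{lemma}\label{lem.edge}
Let $d_x\ge2$ and $c_x>0$. If the remaining entries are fixed at favorable values, then
\[
\int L_{xy}\,\varrho_x(du)\gtrsim\alpha_xc_x\Big[\log\Big(1+\frac{\eta_x}{c_x}\Big)+\log\frac1{\alpha_x}\Big].
\]
\end{lemma}

\begin{proof}
Drop the subscripts on $\alpha,\eta,c,b$, so that $b\le44\alpha\eta$. We have $W_x=b+u+s$, where $s\ge(d_x-1)\mu_x/d_x\ge\eta/2$ does not depend on $u$. Put $K(u)=(b+u)/(b+u+s)$.

Fix a path $\omega$. Let $N$ be its number of crossings of $e=\{x,y\}$, and let $z=Q_\omega(y)$. As a function of $u$, the probability $\PP_x(\omega)$ has the form
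\[
p(u)=C\,(b+u)^N(b_1+u)^{-n_1}(b_2+u)^{-n_2},\qquad b_1,b_2>0,\quad n_1,n_2\ge0.
\]
The contribution of $\omega$ to $nL_{xy}$ is $\Lambda(u)=p(u)W_x(u)\ell(K(u),z)$. We obtain the two logarithms separately.

\emph{The first logarithm.} Let $u\in[\eta,2\eta]$ and $\delta=\eta/(2\sqrt{N+1})$. The last two factors of $p$ are log-convex, so
\[
p(u-\delta)\,p(u+\delta)\ge\Big(1-\frac{\delta^2}{(b+u)^2}\Big)^Np(u)^2\ge\frac34\,p(u)^2 .
\]
Thus one of the points $u'=u\pm\delta$ has $p(u')\ge p(u)/2$. On the interval $[\eta/2,5\eta/2]$ the function $W_x$ varies by a factor of at most $5$. On the same interval,
\[
\sqrt{W_x}\,\frac{d}{du}\sqrt K=\frac{1-K}{2\sqrt{b+u}}\gtrsim\frac1{\sqrt\eta},
\]
because $b+u\le47\eta$ and $s\ge\eta/2$. By~\eqref{eq.ell}, whatever the value of $z$,
\[
\Lambda(u-\delta)+\Lambda(u)+\Lambda(u+\delta)
\ge\frac{p(u)W_x(u)}{20}\Big(\sqrt{K(u)}-\sqrt{K(u')}\Big)^2
\gtrsim\frac{\eta\,p(u)}{N+1}.
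\]
Integrating over $u\in[\eta,2\eta]$ gives $\int\Lambda\,d\varrho_x\gtrsim\alpha\int_\eta^{2\eta}\frac{p(u)}{N+1}\,du$. We sum over $\omega$ and apply Lemma~\ref{lem.cross}, with $\eta\le W_{xy}\le46\eta$, to get
\[
\int L_{xy}\,d\varrho_x\gtrsim\alpha\int_\eta^{2\eta}\frac1n\sum_{t<n}\E_x\frac1{1+N_e(t)}\,du
\gtrsim\alpha c\log\Big(1+\frac\eta c\Big).
\]

\emph{The second logarithm.} Since $\eta\ge c$, the bound just proved suffices unless $\alpha$ is below a small universal constant. In that case $\eta=c$ and $b\le44\alpha c\le c/4$. Take $u\in[c/8,c/4]$ and a path with $N=0$. Then
\[
\frac c8\le W_{xy}\le\frac c2,\qquad p(0)\ge p(u),\qquad W_x(0)\ge\tfrac23W_x(u),\qquad K(0)\le528\,\alpha K(u).
\]
If $z\le\sqrt\alpha\,K(u)$, then $\ell(K(u),z)\ge K(u)(\frac12\log\frac1\alpha-1)$. Otherwise $K(0)\le z/4$, and~\eqref{eq.ell} gives $\ell(K(0),z)\ge z/4\ge\sqrt\alpha\,K(u)/4$. In both cases,
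\[
(1-\alpha)\Lambda(0)+\alpha\Lambda(u)\gtrsim p(u)\,\alpha c\log\frac1\alpha .
\]
Sum over the paths with $N=0$ and use the second part of Lemma~\ref{lem.cross}. Then average over $u$ uniform on $(0,3c)$, which lies in $[c/8,c/4]$ with probability $1/24$. This gives $\int L_{xy}\,d\varrho_x\gtrsim\alpha c\log(1/\alpha)$.
\end{proof}

\begin{lemma}\label{lem.prior}
For every code $Q$, we have $\E\,r_n(Q,W)\gtrsim\sum_x\Phi\big(\nu_x,(d_x-1)c_x\big)$.
\end{lemma}

\begin{proof}
Only vertices with $d_x\ge2$ and $c_x>0$ contribute to the right side. Fix one. By~\eqref{eq.mu} and~\eqref{eq.Z},
\[
\E\sum_{y\sim x}b_{xy}\le\pi_x+\mu_x+\tfrac52(\mu S)_x\le22\mu_x .
\]
So in expectation at least $d_x/2$ neighbors satisfy $b_{xy}\le44\mu_x/d_x$. This condition does not involve row $x$. Under the unconditioned law of row $x$, the other condition for being favorable has probability at least $2/3$, by Markov's inequality.

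When that condition holds, row $x$ has at most $3\alpha_xd_x+1\le4\alpha_xd_x$ nonzero entries for every value of $u$. On such rows the conditioned law dominates the unconditioned one. Lemma~\ref{lem.edge} therefore gives
\[
\E\sum_{y\sim x}L_{xy}\gtrsim d_x\alpha_xc_x\Big[\log\Big(1+\frac{\eta_x}{c_x}\Big)+\log\frac1{\alpha_x}\Big].
\]
If $\mu_x\ge d_xc_x$, the right side is $d_xc_x\log(1+\frac{\mu_x}{d_xc_x})$. Otherwise it is $\mu_x\log\frac{2d_xc_x}{\mu_x}$. For $a\le b$ we have $\Phi(a,b)\le3a\log(1+b/a)$, so both expressions are at least $\frac13\Phi(\mu_x,d_xc_x)$. Summing over $x$ in~\eqref{eq.decomp} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}

The upper bound is Lemma~\ref{lem.addone}. For the lower bound, \eqref{eq.capform} and Lemma~\ref{lem.cap}(iii) provide a weight $w$ with $|w|=1$ and $\xi:=\sum_x(d_x-1)c_x\ge D_n/(7n)$. Take $\nu_x=\pi_x+(d_x-1)c_x/\xi$. By monotonicity and homogeneity of $\Phi$,
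\begin{equation}\label{eq.choice}
\sum_x\Phi\big(\nu_x,(d_x-1)c_x\big)\ge\Phi(1,\xi)\ge\tfrac17\,\phi(D_n/n).
\end{equation}
The worst-case redundancy of a code is at least its average under the prior, so Lemma~\ref{lem.prior} finishes the proof.\qed

\section{Theorem~\ref{thm.sharp} Proof}\label{sec.sharp}

Put $\lambda=n/D_n$, so that $\lambda\to\infty$. Let $E_t$ be the set of edges crossed in the first $t$ steps. Note that $|E_t|\le\frac12\vol(\cR_t)$. To reach the exact constant, the code must pay once per undirected edge.

\begin{lemma}\label{lem.twopart}
If $\lambda\ge1$, then for every $t\ge1$ there is a code $Q_t$ such that, for all $w$,
\[
\E_w\log\frac{\PP_w(X_1^t|X_0)}{Q_t(X_1^t|X_0)}\le\frac12\,\E_w\vol(\cR_t)\Big(\frac12\log\lambda+8\Big)+\frac t\lambda .
\]
\end{lemma}

\begin{proof}
The code has three parts.
\begin{enumerate}
\item Describe $E_t$ by exploring it from $X_0$, with one bit for each neighbor of each vertex reached. This is a prefix code of at most $\vol(\cR_t)$ bits.
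\item For each $e\in E_t$, describe $a_e=\lceil\sqrt{N_e}\rceil$ using the geometric law on $\{1,2,\dots\}$ with parameter $1/(2\sqrt\lambda)$. The cost in nats is at most $\log(2\sqrt\lambda)+\sqrt{N_e/\lambda}\le\frac12\log\lambda+2+N_e/\lambda$.
\item Encode the path using the kernel $\hat K$ of the weight $\hat w$ on $E_t$ that equals $a_e^2$ on ordinary edges and $2a_e^2$ on loops.
\end{enumerate}
To bound the third part, let $\tilde N_{xy}=N_{xy}+N_{yx}$ and $\tilde N_x=\sum_y\tilde N_{xy}$. Reversing the path preserves its law and $\hat w$, and exchanges $N_{xy}$ with $N_{yx}$. Hence
\begin{align*}
\E\sum_{x,y}N_{xy}\log\frac{K_{xy}}{\hat K_{xy}}
&=\frac12\E\sum_{x,y}\tilde N_{xy}\log\frac{K_{xy}}{\hat K_{xy}}
\le\frac12\E\sum_{x,y}\tilde N_{xy}\log\frac{\tilde N_{xy}/\tilde N_x}{\hat w_{xy}/\hat w_x}\\
&=\frac12\E\Big[\sum_{x,y}\ell(\tilde N_{xy},\hat w_{xy})-\sum_x\ell(\tilde N_x,\hat w_x)\Big]
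\le\E\sum_{e\in E_t}\ell(N_e,a_e^2).
\end{align*}
Each term of the last sum is at most $4$ by~\eqref{eq.ell}. Add the three costs and use $\sum_eN_e=t$.
\end{proof}

Taking $t=\zeta$ and $t=n$, and using $D_n\le\bar D_n$, proves both upper bounds in Theorem~\ref{thm.sharp}.

For the lower bounds, fix $\delta\in(0,\frac1{10})$ and let $n$ be large. Choose $w$ with $|w|=1$ and $\sum_x\deg(x)c_x\ge2(1-\delta)/\lambda$, where $c_x=c_w(x)$. Put $M=\lfloor\delta^3\sqrt\lambda\rfloor$, and let $(\theta_e)_{e\in E}$ be independent and uniform on $\{1,\dots,M\}$. For $e=\{x,y\}$ define
\[
\bar w_e=w_e+\delta\lambda(c_x+c_y),\qquad W_e=\bar w_e\exp(\delta\theta_e/M).
\]
Then $W\ge w$ and $|W|\le(1+4\delta)\exp(\delta)\le1+6\delta$. Write $c'_x=c_W(x)\ge c_x$. Since $w$ is nearly optimal in~\eqref{eq.capform}, the capacities cannot have grown much. For every $\theta$,
\begin{equation}\label{eq.stable}
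\sum_x\deg(x)(c'_x-c_x)\le\frac{14\delta}\lambda,\qquad
(1-7\delta)D_n\le\frac12\E_W\vol(\cR_\zeta)\le D_n .
\end{equation}

Run the chain with weight $W$ and kernel $K$ up to time $\zeta$. Put $L=\delta^2\lambda\ge1$ and $\epsilon=\delta/(8M)$. An ordered pair of neighbors $(x,y)$ with $x\in\cR_\zeta$ is \emph{good} if
\[
N_xK_{xy}\ge L\qquad\text{and}\qquad|N_{xy}-N_xK_{xy}|\le\epsilon N_xK_{xy},
\]
and \emph{bad} otherwise. Let $Y$ be the number of bad pairs.

\begin{lemma}\label{lem.bad}
For every $\theta$, we have $\E_WY\lesssim\delta D_n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.cap}(i) and~\eqref{eq.stable}, the vertices with $c'_x>2c_x$ contribute at most $2n\sum_xd_x(c'_x-c_x)\le28\delta D_n$.

Now suppose $0<c'_x\le2c_x$, so that $W_{xy}\ge\delta\lambda c'_x/2$. Given that $x$ is visited, the number of visits is geometric with parameter $c'_x/W_x$, and it is at most $N_x+1$. Thus $N_x<L/K_{xy}$ has conditional probability at most $2Lc'_x/W_{xy}\le4\delta$.

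Generate the departures from each vertex using its own i.i.d.\ list. The event $x\in\cR_\zeta$ is independent of the list at $x$. The frequency of $y$ among the first $j$ entries of that list is a reverse martingale in $j$. By Doob's inequality, the probability that it differs from $K_{xy}$ by more than $\epsilon K_{xy}$ for some $j\ge L/K_{xy}$ is at most $1/(L\epsilon^2)\le64\delta^2$.

So each remaining pair $(x,y)$ is bad with probability $O(\delta)\,\PP_W(x\in\cR_\zeta)$. These probabilities sum to $O(\delta D_n)$.
\end{proof}

We now decode differences of the $\theta_e$ from the path. At each visited vertex, list the incident edges of $E_\zeta$ in a fixed order and \emph{link} consecutive ones. The links connect the set $E_\zeta$. Choose a spanning tree $T$ of links as a function of the path, so that $|T|=(|E_\zeta|-1)_+$. For a link in $T$ at $x$ between $e=\{x,y\}$ and $e'=\{x,y'\}$, guess $\theta_e-\theta_{e'}$ to be the integer nearest to
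\[
\frac M\delta\log\frac{N_{xy}\,\bar w_{e'}}{N_{xy'}\,\bar w_e},
\]
or $0$ if a count vanishes. If $(x,y)$ and $(x,y')$ are both good, the error before rounding is at most $\frac M\delta\log\frac{1+\epsilon}{1-\epsilon}<\frac12$, so the guess is correct.

Let $\Sigma$ be the number of correct guesses. Every good pair lies on an edge of $E_\zeta$, which gives $|E_\zeta|\ge\frac12\vol(\cR_\zeta)-Y$. Every bad pair spoils at most two links. By~\eqref{eq.stable} and Lemma~\ref{lem.bad},
\[
\E\Sigma\ge\tfrac12\E\vol(\cR_\zeta)-1-3\E Y\ge(1-O(\delta))D_n-1 .
\]

Suppose instead that $\theta$ were independent of the path. Since $T$ is a tree, any $j$ specified guesses would all be correct with probability at most $M^{-j}$. Expanding $M^\Sigma=\prod_{T}(1+(M-1)\mathbf 1\{\text{correct}\})$ shows that $M^\Sigma2^{-|T|}$ would have mean at most $1$. The Donsker--Varadhan inequality now gives
\[
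I(\theta;\zeta,X_0^\zeta)\ge\E\Sigma\,\log M-\E|T|\log2\ge(1-O(\delta)-o(1))\frac{D_n}2\log\lambda ,
\]
where we used $\E|T|\le D_n$, $D_n\to\infty$ and $\lambda\to\infty$.

Let $I_t=I(\theta;X_1^t|X_0)$. The stationary law of $W$ is at most $\exp(\delta)$ times that of $\bar w$, so $I(\theta;X_0)\le\delta$. Hence $\E I_\zeta\ge I(\theta;\zeta,X_0^\zeta)-\delta$. The Bayes redundancy is the mutual information, so $nR_n^\circ\ge\E I_\zeta$ and $nR_n\ge I_n$. Finally,
\[
I_{t+1}-I_t=H(X_{t+1}|X_0^t)-H(X_1|X_0,\theta)
\]
is nonnegative, and it is nonincreasing in $t$ by stationarity. Jensen's inequality gives $I_n\ge\E I_\zeta$. Letting $n\to\infty$ and then $\delta\to0$ proves both lower bounds.\qed

\section{Theorem~\ref{thm.geometry} Proof}\label{sec.geometry}

Put $\kappa=2D_n/n$ and $J=\lfloor\log_2\sqrt n\rfloor$. For a family $(f_x)$, write $F(u)=(f_x(u))_x$, and use the norm $\|z\|^2=\sum_x\deg(x)z_x^2$. The sum in part (a) is then
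\begin{equation}\label{eq.F}
\frac\beta2\|F(u)-F(v)\|^2+\frac1{2n}\big(\|F(u)\|^2+\|F(v)\|^2\big).
\end{equation}

\subsection*{Part (a)}
For any family and any $|w|=1$, we have $\sum_x\deg(x)c_w(x)\le\sum_x\deg(x)\cE_w(f_x)$. The right side is an average of~\eqref{eq.F} over the edges. So $\kappa$ is at most the supremum of~\eqref{eq.F}.

Conversely, fix finite sets $A\subset V$ and $E'\subset E$. For $w$ of unit mass on $E'$, the function $\sum_{x\in A}\deg(x)\cE_w(f_x)$ is linear in $w$, and it is convex and continuous in finitely many coordinates of $(f_x)$. The minimax theorem gives a family with $\sum_{x\in A}\deg(x)q(f_x(u),f_x(v))\le\kappa$ on every edge of $E'$. These conditions define closed subsets of the compact space $[0,1]^{V\times V}$ with the finite intersection property. Hence one family satisfies all of them.

\subsection*{Lower bounds in (b) and (c)}
We apply chaining~\cite{dudley} to the optimal family.

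\begin{lemma}\label{lem.chain}
For every finite $A\subset V$, we have $\sqrt{\vol(A)}\le6\sqrt\kappa\sum_{j=0}^J2^j\sqrt{\cN(A,2^j)}$.
\end{lemma}

\begin{proof}
Since $\beta\ge\frac12$, the optimal family satisfies $\|F(u)-F(v)\|\le2\sqrt\kappa\dist(u,v)$ and $\|F(u)\|\le\sqrt{2n\kappa}\le6\cdot2^J\sqrt\kappa$.

Let $C_j$ be the set of centers of a minimal cover of $A$ at radius $2^j$, so that $C_0=A$. For $j<J$, assign to each point of $C_j$ a parent in $C_{j+1}$ at distance less than $3\cdot2^j$. Each $x\in A$ then has ancestors $x=z_0,z_1,\dots,z_J$, and
\[
1=f_x(x)=\sum_{j<J}\big(f_x(z_j)-f_x(z_{j+1})\big)+f_x(z_J).
\]
Multiply by $\deg(x)$ and sum over $x\in A$. At level $j$, let $A_z$ be the set of $x\in A$ with $z_j=z$. By Cauchy--Schwarz, applied twice, level $j$ contributes at most
\[
6\cdot2^j\sqrt\kappa\sum_{z\in C_j}\sqrt{\vol(A_z)}\le6\cdot2^j\sqrt{\kappa\,\cN(A,2^j)\vol(A)} .\qedhere
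\]
\end{proof}

If $\vol(A)\ge\sigma4^j\cN(A,2^j)$ for all $j\le J$, the lemma gives $\kappa\ge\sigma/(36(J+1)^2)$. This is the lower bound in (b).

For (c), take $A=B(o,m)$ with $m=\lceil\sqrt n\rceil$ and any vertex $o$. Given an integer $r\le\sqrt n$, choose a maximal subset of $B(o,m-r+1)$ with pairwise distances at least $2r-1$. The balls of radius $r$ around its points are disjoint and lie in $A$. Every point of $A$ is within distance $3r-3$ of one of these points. Thus $\cN(A,3r-2)\le\vol(A)/v_-(r)$, and
\[
\sum_{j=0}^J2^j\sqrt{\cN(A,2^j)}\le2\sum_{1\le s\le\sqrt n}\sqrt{\cN(A,s)}\le6\sqrt{\vol(A)}\sum_{1\le r\le\sqrt n}v_-(r)^{-1/2}.
\]
Lemma~\ref{lem.chain} now gives the lower bound in (c).

\subsection*{Upper bound in (b)}
Every finite nonempty set $A$ has a dyadic scale $r\le\sqrt n$ with $\cN(A,r)\ge\vol(A)/(\sigma_nr^2)$. A maximal subset of $A$ with pairwise distances at least $r$ has at least $\cN(A,r)$ points, and the balls of radius $r/2$ around them are disjoint. So some $x\in A$ satisfies $\vol(A\cap B(x,r/2))\le\sigma_nr^2$.

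Starting from any finite set $A_0$, remove such a point $x$, record its scale $r_x$, and repeat until no point is left. For $x\in A_0$ put $f_x(u)=(1-4\dist(x,u)/r_x)_+$.

Fix a vertex $u$ and a scale $r$. The points $x$ with $r_x=r$ and $f_x(u)>0$ are at pairwise distances less than $r/2$. Considering the first of them to be removed shows that their total volume is at most $\sigma_nr^2$. Hence, with coordinates restricted to $A_0$,
\[
\|F(u)-F(v)\|^2\le32\sigma_n(J+1)\quad(u\sim v),\qquad\|F(u)\|^2\le2\sigma_nn .
\]
As in part (a), this gives $\sum_{x\in A_0}\deg(x)c_w(x)\lesssim\sigma_n\log n$ whenever $|w|=1$. Now let $A_0$ increase to $V$.

\subsection*{Upper bound in (c)}
Put $r_j=2^{j+1}-1$. Let $h_j$ equal $1$ on $[0,2^j-1]$, vanish on $[r_j,\infty)$, and be linear in between. Define
\[
\Gamma=\sum_{j=0}^J\frac{4^j}{v_+(r_j)},\qquad a_j=\frac{4^j}{\Gamma\,v_+(r_j)},\qquad f_x(u)=\sum_{j=0}^Ja_jh_j(\dist(x,u)).
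\]
Across an edge $\{u,v\}$, at most one term of $f_x$ changes. If it is term $j$, it changes by $a_j2^{-j}$, and $x\in B(u,r_j)\cup B(v,r_j)$. Therefore
\[
\|F(u)-F(v)\|^2\le2\sum_ja_j^24^{-j}v_+(r_j)=\frac2\Gamma,\qquad
\|F(u)\|^2\le\Big(\sum_ja_j\sqrt{v_+(r_j)}\Big)^2\le\frac1\Gamma\sum_j4^j\le\frac{2n}\Gamma .
\]
Part (a) gives $\kappa\le3/\Gamma$. Grouping the integers $r$ into the intervals $[r_j,r_{j+1})$ shows that $\sum_{r\le\sqrt n}r/v_+(r)\le8\Gamma$, which completes the proof.\qed

\section{Theorem~\ref{thm.mixing} Proof}\label{sec.mixing}

The upper bound follows from Lemma~\ref{lem.addone}. For the lower bound, put
\[
\cD_w^\pm(f)=\frac12\sum_{x,y}w_{xy}\big(f(x)\pm f(y)\big)^2 .
\]
These are the quadratic forms of $I\pm K$. So for $\tau\ge1$, the bound $\trel(w)\le\tau$ holds if and only if all bounded $f$ satisfy
\begin{equation}\label{eq.poincare}
\min_a\sum_xw_x(f(x)-a)^2\le\tau\cD_w^-(f)\qquad\text{and}\qquad\sum_xw_xf(x)^2\le\tau\cD_w^+(f).
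\end{equation}

\begin{lemma}\label{lem.trel}
If $\nu=\pi$ in Section~\ref{sec.prior}, then every realization satisfies $\trel(W)\le83\,\trel(w)$.
\end{lemma}

\begin{proof}
We use $f(y)^2\le2f(x)^2+2(f(x)\pm f(y))^2$ and $\mu_xS_{xy}\le Z_{xy}\le W_{xy}$. The identity in~\eqref{eq.mu} gives
\[
\mu(f^2)\le\pi(f^2)+\tfrac14\mu(f^2)+\tfrac12\cD_W^\pm(f),
\]
so $\mu(f^2)\le\frac43\pi(f^2)+\frac23\cD_W^\pm(f)$. By~\eqref{eq.Z},
\begin{align*}
\sum_xW_xf(x)^2&\le\pi(f^2)+\sum_{x,y}Z_{xy}\big(f(x)^2+f(y)^2\big)\\
&\le\pi(f^2)+39\mu(f^2)+4\cD_W^\pm(f)\le53\pi(f^2)+30\cD_W^\pm(f).
\end{align*}
Apply this to $f$ with the plus sign and to $f-\pi(f)$ with the minus sign. Since $\cD_w^\pm\le\cD_W^\pm$, criterion~\eqref{eq.poincare} gives $\trel(W)\le53\,\trel(w)+30$.
\end{proof}

Lemmas~\ref{lem.prior} and~\ref{lem.trel}, together with~\eqref{eq.capform}, give $R_n(G,\tau)\gtrsim\Psi_n(w)$ whenever $\trel(w)\le\tau/83$. This proves the first statement.

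For the second, let $\Delta=\mathrm{diam}(G)$, and take $w$ and $\nu$ as in~\eqref{eq.choice}. Fix a root $o$ and a geodesic from each vertex $x$ to $o$. Following~\cite{olesker}, form a weight $\tilde w$ by placing $\nu_x/\Delta$ on every edge of the geodesic from $x$ and summing over $x$. Then $|\tilde w|\le4$. Cauchy--Schwarz along each geodesic gives
\[
\sum_x\nu_x(f(x)-f(o))^2\le\Delta^2\cD_{\tilde w}^-(f),\qquad
\sum_x\tilde w_x(f(x)-f(o))^2\le2\Delta^2\cD_{\tilde w}^-(f).
\]
Let $w'$ be $w+\tilde w$ with an additional weight $\nu_x+\tilde w_x$ on the loop at each $x$. Then $\nu_x\le w'_x\le2(\nu_x+\tilde w_x)$, so $|w'|\le12$. This chain stays in place with probability at least $\frac12$, so its spectrum is nonnegative. The two displayed bounds therefore give $\trel(w')\le6\Delta^2$.

Since $c_{w'}\ge c_w$, equations~\eqref{eq.capform} and~\eqref{eq.choice} give $\Psi_n(w')\ge\frac1{84}\phi(D_n/n)$. For $\tau\ge500\Delta^2\ge83\cdot6\Delta^2$, we conclude that $R_n(G,\tau)\gtrsim\phi(D_n/n)\gtrsim R_n(G)$.\qed

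\appendix

\section{Proof of Lemma~\ref{lem.cap}}\label{app.cap}

(i) If $w_x=0$, both sides vanish. Otherwise, use the inner product $\langle f,f'\rangle=\sum_uw_uf(u)f'(u)$. Since $q(a,b)=\frac12(a^2+b^2)-\beta ab$, we have $\cE_w(f)=\langle f,(I-\beta K)f\rangle$.

Let $h(u)=\PP_u(x\in\cR_\zeta)$. The function $(I-\beta K)h$ vanishes off $x$. At $x$ it equals the probability of being killed before returning, which is $1/g_w(x)$. So $h$ is $\cE_w$-orthogonal to every function that vanishes at $x$. It is therefore a minimizer, and $c_w(x)=\cE_w(h)=w_x/g_w(x)$. Pairing with the constant function gives
\[
\frac{w_x}{g_w(x)}=\langle1,(I-\beta K)h\rangle=\frac1n\langle1,h\rangle=\frac{|w|}n\PP_w(x\in\cR_\zeta).
\]

(ii) By stationarity, the probability that $x$ is first visited at time $t$ is nonincreasing in $t$. So $\PP_w(x\in\cR_t)$ is concave and nondecreasing in $t$, and Jensen's inequality gives the first bound.

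For the second, mark time $0$, and mark each later time independently with probability $1/m$. Each mark starts a block that ends just before the next mark. The range over a block has the law of $\cR_{\zeta_m}$. The blocks starting in $[0,n]$ cover $[0,n]$, and their expected number is $1+n/m$. A union bound over starting times gives the claim.

(iii) A vertex $z$ with $d_z=1$ has a unique neighbor $x\ne z$, and $d_x\ge2$. The walk can visit $z$ without visiting $x$ only if $X_0=z$. Since $\pi_z\le\pi_x\le\PP_w(x\in\cR_\zeta)$, part (i) gives $c_w(z)\le2c_w(x)$. Charge each such $z$ to its neighbor, and note that $\deg(x)+2d_x\le3d_x+1\le7(d_x-1)$ for $d_x\ge2$.\qed

\section{Proof of Lemma~\ref{lem.cross}}\label{app.cross}

Since $\PP(\zeta=t)\le1/n$, every nonincreasing sequence $a_t\ge0$ satisfies $\frac1n\sum_{t<n}a_t\ge\E a_\zeta$. It therefore suffices to prove both bounds for $N_e(\zeta)$.

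Split the killed walk into independent excursions from $x$. An excursion is \emph{final}, meaning that it is killed before returning, with probability $c_W(x)/W_x\ge c/W_x$. An excursion can cross $e$ only on its first step or on the step that returns to $x$. The first event has probability at most $W_{xy}/W_x$. So does the second, because reversing a closed path preserves its probability.

Let $\Xi$ count the non-final excursions that cross $e$ before the walk is killed. Then $1+N_e(\zeta)\le2(1+\Xi)$. Moreover, $\Xi$ is stochastically dominated by the law $((1-p)p^j)_{j\ge0}$ with $p=2W_{xy}/(2W_{xy}+c)$. Hence
\[
\E_x\frac1{1+N_e(\zeta)}\ge\frac{1-p}{2p}\log\frac1{1-p}=\frac c{4W_{xy}}\log\Big(1+\frac{2W_{xy}}c\Big).
\]

Now let $W_{xy}\le c/2$. An excursion is final and avoids $e$ with probability at least $(c-W_{xy})/W_x$. It crosses $e$ with probability at most $2W_{xy}/W_x$. The first kind occurs before the second with probability at least $(c-W_{xy})/(c+W_{xy})\ge\frac13$.\qed

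\section{Proof of Corollaries~\ref{cor.phase} and~\ref{cor.exact}}\label{app.cor}

\paragraph{Volume growth.} The lower bounds in Corollary~\ref{cor.phase} follow from Theorem~\ref{thm.geometry}(c) with $v_-(r)^{-1/2}\lesssim r^{-a/2}+|E|^{-1/2}$. The upper bounds follow from $r/v_+(r)\gtrsim r^{1-a}$ and $D_n\le|E|$. With Theorem~\ref{thm.main}, this also gives the rates on $\Z$ and $\Z^3$.

For vertex-transitive graphs we use the following consequence of theorems of Gromov, Trofimov and Varopoulos~\cite[Section~5]{woess}. An infinite vertex-transitive graph either has $|B(x,r)|=O(r^2)$ and is recurrent, or has $|B(x,r)|=\Omega(r^3)$ and is transient. By Theorem~\ref{thm.geometry}(c), $D_n/n\to0$ in the first case and $\inf_nD_n/n>0$ in the second. Theorem~\ref{thm.main} completes the proof.

\paragraph{The square lattice.} Let $g_n$ be the Green function at the origin of the simple random walk on $\Z^2$ killed at $\zeta$. The return probability at time $2t$ is asymptotic to $1/(\pi t)$, so $g_n\sim\frac1\pi\log n$. We claim that $D_n=2n/g_n$.

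Unit weights on boxes of growing side give $\sum_x\pi_x/g_w(x)\to1/g_n$, so $D_n\ge2n/g_n$ by Lemma~\ref{lem.cap}(i). For the reverse bound, take $f_x(u)=h(u-x)$ in Theorem~\ref{thm.geometry}(a), where $h(u)=\PP_u(0\in\cR_\zeta)$ for the simple random walk. The function $h$ decays exponentially, so the computation in Appendix~\ref{app.cap} shows that its energy for unit weights is $4/g_n$. The four directions contribute equally to this energy. Hence $\sum_x4\,q(f_x(u),f_x(v))=4/g_n$ on every edge, which proves the claim.

Thus $D_n\sim2\pi n/\log n$. Lemma~\ref{lem.cap}(ii) with $m=\lceil n/\log n\rceil$ gives $\bar D_n\le(1+n/m)D_m\sim D_n$. Theorem~\ref{thm.sharp} now yields $R_n(\Z^2)\sim\pi\log\log n/\log n$.

\paragraph{The complete graph.} Every degree is $k+1$, so $D_n\le\frac{k+1}2\min\{n,k\}$ and $\bar D_n\le\frac{k(k+1)}2$. Uniform weights have $g_w(x)=1+(n-1)/k$, which gives $D_n\ge\frac{k(k+1)}2\cdot\frac n{n+k-1}$. Hence $D_n\asymp k\min\{n,k\}$. In the stated regime $D_n\sim\bar D_n\sim k^2/2$, and Theorem~\ref{thm.sharp} applies.

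\paragraph{Chains that are not reversible.} Take a staircase in $\Z^2$ made of $m\ge n$ independent fair steps, each going right or up. It is disjoint from its translate by $(1,-1)$. Join the two at each end through one extra vertex to form a simple cycle of length $2m+4$. Deterministic motion around this cycle, from a uniform starting point, is a stationary Markov chain with zero entropy given $X_0$.

The Bayes redundancy for this random chain is therefore $\frac1nH(X_1^n|X_0)$. Condition further on the index of the starting point along the cycle. For $m-n+1$ of the indices, the next $n$ steps are fair bits independent of $X_0$. So the redundancy is at least $\frac{m-n+1}{2m+4}\log2$, which tends to $\frac12\log2$ as $m\to\infty$.

\end{document}
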